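\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathcal X}
\newcommand{\B}{\mathcal B}
\newcommand{\K}{\mathcal K}
\newcommand{\Nb}{\mathcal N}
\newcommand{\dd}{\mathrm d}
\newcommand{\ii}{\mathrm i}
\newcommand{\Past}{\operatorname{Past}}

\title{When outflow predictors exist: a sharp criterion for exact delay compensation by piecewise smooth protocols in discrete-time nonlinear networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An outflow predictor lets every agent use the current states of its neighbors, after a finite transient, although all messages arrive late. Such predictors were recently constructed for linear agents on acyclic graphs. This paper determines when they exist for discrete-time nonlinear networks on arbitrary directed graphs with known constant delays. Each agent's model is an arbitrary smooth map, known only to a prescribed set of mutually reachable agents. The answer is the solvability of a finite system of max-plus inequalities. If the system is solvable, an explicit predictor is exact for all models and initial states, with a communication load independent of the delays. If it is not, every piecewise smooth protocol with finite-dimensional messages errs infinitely often for generic models and initial states, whatever its message sizes, memory and transient. The criterion extends to networks with a public linear part, the converse then being for protocols whose transient does not collapse the initial states. When models are private, it says that the delay around each cycle must not exceed the relative degree around it. On a bidirectional string of $N$ agents with link delay $\tau$, each knowing the models within $\rho$ hops, it reads $\tau(N-1-2\rho)\le N-1$. All results concern exact compensation without disturbances.
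\end{abstract}

\noindent\emph{Keywords:} Nonlinear multi-agent systems; communication delays; predictor design; information structure.

\section{Introduction}

\subsection{On exact compensation and model knowledge}

\noindent\textbf{Predictors for one plant.} From the Smith predictor \cite{smith} and the Artstein reduction \cite{artstein} to nonlinear predictor feedback \cite{krstic,bk}, a delay is cancelled by running a model ahead of real time. The controller that does so knows the whole model. In a multi-agent system (MAS), the model is itself distributed, and the future of one agent depends on dynamics known only to others.

\medskip\noindent\textbf{Predictors for a network.} Tan and Liu \cite{tan} obtain asymptotically correct predictions for linear agents that know their neighbors' matrices. Decentralized predictors for weakly interconnected linear systems are developed in \cite{zf}, and recent work studies how delays distort agreement trajectories \cite{barkai}. Our starting point is the paper of Fang, Diagne and Zhu \cite{fdz}. They make the predictions in a linear distributed observer \emph{exact after finitely many steps}, on an acyclic graph, by transmitting forecasts over an extended horizon defined by longest paths. They treat a nonlinear example through a Koopman approximation. They also observe that their recursion never closes on a directed cycle, and that in continuous time it would require a continuum of future values.

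These observations concern one construction. They leave open which graphs, which delays and how much model knowledge permit exact compensation by \emph{some} scheme. If the models have finitely many parameters, the agents can transmit them, so limited knowledge is only a temporary obstacle. We answer the question for general nonlinear models.

\subsection{Communication delays in distributed computation}

\noindent\textbf{Scheduling.} For a fixed recursive computation, the attainable rate is governed by cycle means \cite{reiter}, and operations can be shifted in time by retiming \cite{ls}. Replicating operations can hide latency \cite{almz}. A choice among suppliers gives AND/OR precedence constraints, whose feasibility is equivalent to a mean-payoff game \cite{mss,agg}. Our inequalities are constraints of this known type, and our predictor is a schedule of this kind. Scheduling bounds presuppose, however, that the prescribed operations are executed in their prescribed order. That premise can fail: look-ahead transformations beat the cycle bound for linear recursions \cite{pm}. Our main task is to prove the bound without it.

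\medskip\noindent\textbf{Communication complexity.} Differential lower bounds for real-valued messages go back to Abelson \cite{abelson} and Luo and Tsitsiklis \cite{lt}. Iterating privately held maps in too few rounds is the pointer chasing problem, studied over finite sets in \cite{nw,myz} and, with overlapping inputs and one-way communication, in \cite{vw}. These works suggest the form of our converse, but do not imply it. Here messages are real vectors of unrestricted length, knowledge may overlap, and the agents can influence the state from which the iteration starts. Our key lemma excludes a linear superposition formula, in the spirit of \cite{vk}, by the classical method of nonstationary phase.

\subsection{Contributions}

To our knowledge, this is the first necessary and sufficient condition for exact compensation of communication delays under distributed knowledge of nonlinear models.

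\begin{itemize}
\item \textbf{Exact outflow prediction on graphs with cycles.} We replace the longest-path horizon of \cite{fdz} by the inequalities \eqref{eq:star}. Any solution gives an exact predictor for arbitrary nonlinearities, with a load independent of the delays (Theorem~\ref{thm:design}). No agent need know all the models on a cycle.

\item \textbf{A matching impossibility theorem.} This is the main result. If \eqref{eq:star} has no solution, every piecewise smooth protocol fails for generic data (Theorem~\ref{thm:converse}). When the dynamics have a public linear structure, we require the transient to be nondegenerate, and an example shows why. Otherwise the transient is unrestricted.

\item \textbf{Explicit thresholds.} We evaluate the criterion for private models and for strings of agents. Knowing the neighbors' models is insufficient on an unstructured bidirectional string of six or more agents with link delay at least two.
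\end{itemize}

Section~\ref{sec:problem} formulates the problem and explains the choice of discrete time. Section~\ref{sec:design} constructs the predictor. Section~\ref{sec:info} analyzes the information flow of a general protocol, and Section~\ref{sec:converse} proves the converse. Applications and concluding remarks follow in Sections~\ref{sec:app} and~\ref{sec:end}.

\medskip\noindent\textbf{Notation.} Spaces of smooth maps carry the topology of uniform convergence of all derivatives on compact sets. A function on an open subset of a Fr\'echet space is \emph{smooth} if its iterated directional derivatives exist and are jointly continuous in the point and the directions. The chain rule holds, and $(f,z)\mapsto f(z)$ is smooth \cite{hamilton}. We write $\dd y(p)\eta$ for the derivative of $y$ at $p$ in the direction $\eta$, and $Xy$ for its derivative along a vector field $X$. A set is \emph{meagre} if it is a countable union of nowhere dense sets. A property is \emph{generic} if it holds outside a meagre set.

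\medskip\noindent\textbf{Graph theory and definitions.} Agents $1,\dots,N$ communicate over a directed graph. Each link has a constant integer delay of at least one. Let $d(v,w)$ be the least total delay of a path from $v$ to $w$, with $d(v,v)=0$ and $d(v,w)=\infty$ if there is no path. Let $D\ge1$ be an integer bounding all finite values of $d$.

\section{Problem statement and motivation}\label{sec:problem}

\subsection{System dynamics and preliminaries}

Agent $i$ has state $x_i\in\R^{n_i}$, $n_i\ge1$, and a set of neighbors $\Nb_i$ containing $i$. Write $x=(x_1,\dots,x_N)\in\R^n$. The delay-free closed loop is
\begin{equation}\label{eq:net}
x(k+1)=Ax(k)+\sum_{i\in\B}B_iy_i(k),\qquad y_i(k)=f_i(z_i(k)),\qquad z_i(k)=C_ix(k).
\end{equation}
Here $\B$ is the set of agents that have a nonlinearity $f_i\in C^\infty(\R^{m_i},\R^{q_i})$. The matrix $B_i$ acts only on $x_i$. The matrix $C_i$ and the $i$th block row of $A$ involve only the states $x_j$ with $j\in\Nb_i$. The \emph{coupling graph} has an edge $j\to i$ for each $j\in\Nb_i\setminus\{i\}$. An \emph{ancestor} of $i$ is $i$ itself or an agent with a path to $i$ in that graph.

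The network is \emph{unstructured} if \eqref{eq:net} is the general nonlinear network
\begin{equation}\label{eq:unstr}
x_i(k+1)=f_i\big((x_j(k))_{j\in\Nb_i}\big),\qquad i=1,\dots,N.
\end{equation}

The graphs, the delays and the matrices are public. The map $f_i$ is known only to a set $H_i$ of agents, its \emph{holders}. Models are \emph{private} if $H_i=\{i\}$ for every $i\in\B$.

\begin{assumption}\label{as}
If $j\in\Nb_i$, then $d(j,i)<\infty$. For $i\in\B$, we have $i\in H_i$, and $d(v,w)<\infty$ for all $v,w\in H_i$.
\end{assumption}

The \emph{data} are the models and the initial state:
\[
p=\big((f_i)_{i\in\B},x^0\big)\in\X:=\prod_{i\in\B}C^\infty(\R^{m_i},\R^{q_i})\times\R^n .
\]
The \emph{view} of Agent $i$ at time $k\ge0$ consists of the models it holds, its initial state $x_i^0$, and all messages that have reached it by time $k$.

\begin{definition}[Protocol]
A \emph{protocol} specifies, as functions of the view of Agent $i$ at each time $k$, a finite real vector for each outgoing link, the state $x_i(k)$, and estimates $\hat x_{j,i}(k)$ for $j\in\Nb_i$. We require $x_i(0)=x_i^0$. The protocol is \emph{exact from $T$} at $p$ if, for all $k\ge T$, equation \eqref{eq:net} holds and
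\begin{equation}\label{eq:exact}
\hat x_{j,i}(k)=x_j(k)\qquad\text{for all }i\text{ and }j\in\Nb_i.
\end{equation}
\end{definition}

Ordinarily, Agent $i$ evolves by its row of \eqref{eq:net} with the estimates in place of its neighbors' states. Then \eqref{eq:exact} implies \eqref{eq:net}, and exactness is the finite-step property of \cite[Lemma 1]{fdz}. The definition also allows arbitrary local control actions and resets during the transient, which strengthens the converse.

\begin{definition}[Regularity]
A protocol is \emph{piecewise smooth} if, for every $K$, there is a dense open set $\mathcal O_K\subset\X$ on which the messages, states and estimates produced up to time $K$ have locally constant dimensions and are smooth functions of $p$. It is \emph{nondegenerate} at $(p,T)$ if $p\in\mathcal O_T$ and $\partial x(T)/\partial x^0$ is invertible at $p$.
\end{definition}

\begin{remark}
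Piecewise smooth protocols may use values, derivatives and integrals over compact sets of the models held, any smooth operations on them, and finitely many sign tests per step. Message lengths may grow arbitrarily fast with time. Some regularity is indispensable, since a single real number can encode a whole smooth map.
\end{remark}

\subsection{Motivation for discrete time}

For nonlinear agents that exchange packets, the continuous-time obstruction suggested in \cite{fdz} can be made precise. Consider $\dot x_i=f_i((x_j)_{j\in\Nb_i})$, with smooth globally Lipschitz $f_i$. Each agent evolves with its own state and its estimates of the other states. Messages are finite real vectors whose lengths and sending times are fixed in advance, with finitely many in any bounded interval. In this subsection we assume only that $i\in H_i$ and that $d(j,i)<\infty$ for $j\in\Nb_i$.

\begin{proposition}
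In this setting, there exist a time $T$ and a protocol, with messages continuous in the data, whose estimates are exact on $[T,\infty)$ for all data, if and only if every agent holds the models of all its ancestors.
\end{proposition}

\begin{proof}
For sufficiency, use zero estimates until $T=D$. Each agent computes $x_i(T)$ at time $0$, and this value is relayed to its descendants. From time $T$, each agent integrates the equations of its ancestors.

Conversely, let $i_0\to\dots\to i_m=i$ be a simple coupling path with $i\notin H_{i_0}$. Use only the first coordinate of each state, and set $x^0=0$. Choose nonzero smooth functions $\chi_1,\dots,\chi_M\ge0$ with disjoint compact supports in $(T,T+1)$. For $c\in(0,1)^M$, put
\[
f_{i_0}=1+\sum_a c_a\chi_a(x_{i_0}),\qquad f_{i_b}=x_{i_{b-1}}\quad(1\le b<m),
\]
and let all other models vanish. During $[T,T+1]$, the state $x_{i_0}$ traverses all the supports, so its trajectory determines $c$. By exactness, this trajectory is the $(m-1)$th derivative of $\hat x_{i_{m-1},i}$. The messages received by Agent $i$ up to time $T+1$ therefore form a continuous injective function of $c$. This contradicts invariance of domain once $M$ exceeds their total length.
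\end{proof}

Thus partial knowledge of upstream models never suffices in this continuous-time setting. In discrete time it can, because each step of the dynamics leaves time for communication.

\section{Prediction horizons and predictor design}\label{sec:design}

\subsection{Extended prediction horizons on general graphs}

For $i,j\in\B$, the relative degree from $y_j$ to $z_i$ is
\[
r_{ij}=\min\{r\ge1:\ C_iA^{r-1}B_j\ne0\}.
\]
Let $J_i=\{j\in\B:r_{ij}<\infty\}$. If $j\in J_i$, then $r_{ij}\le n$ by the Cayley--Hamilton theorem, and $j$ is an ancestor of $i$. Hence $d(v,w)\le D$ for all $v\in H_j$ and $w\in H_i$. In an unstructured network, $J_i=\Nb_i$ and $r_{ij}=1$ for $j\in\Nb_i$.

A \emph{position} is a pair $(w,i)$ with $i\in\B$ and $w\in H_i$. Let $P$ be the number of positions.

\begin{definition}[Prediction horizon]
A \emph{horizon} is a real function $h$ on the positions such that
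\begin{equation}\label{eq:star}
h(w,i)\le r_{ij}+\max_{v\in H_j}\big[h(v,j)-d(v,w)\big]\qquad\text{for all }(w,i)\text{ and }j\in J_i.
\end{equation}
\end{definition}

The number $h(w,i)$ is how far ahead of real time Agent $w$ will evaluate $f_i$. One can also read \eqref{eq:star} as a game. At $(w,i)$, an adversary chooses $j\in J_i$, the designer chooses $v\in H_j$, and play moves to $(v,j)$ with \emph{weight} $d(v,w)-r_{ij}$. The next lemma is the standard alternative for such games; see \cite{agg}. We prove the form needed here.

\begin{lemma}\label{lem:alt}
Under Assumption~\ref{as}, exactly one of the following holds.

\noindent\textup{\textbf{R1:}} There is a horizon. It can then be chosen integer-valued with $D\le h\le PD$.

\noindent\textup{\textbf{R2:}} There are a nonempty set $Z$ of positions, a function $\theta:Z\to\R$ and $\varepsilon>0$ with the following property. For every $(w,i)\in Z$ there is $j=\sigma(w,i)\in J_i$ such that, for all $v\in H_j$,
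\begin{equation}\label{eq:loss}
(v,j)\in Z,\qquad d(v,w)-r_{ij}\ge\varepsilon+\theta(w,i)-\theta(v,j).
\end{equation}
\end{lemma}

\begin{proof}
The case $P=0$ is trivial. Otherwise, define $G:\R^P\to\R^P$ by
\[
G(\theta)(w,i)=\max\Big\{\theta(w,i),\ \max_{j\in J_i}\min_{v\in H_j}\big[\theta(v,j)+d(v,w)-r_{ij}\big]\Big\}.
\]
This map is piecewise affine and nonexpansive in the maximum norm. Kohlberg's theorem \cite{kohlberg} states that any such map admits vectors $\theta,\nu$ with $G(\theta+t\nu)=\theta+(t+1)\nu$ for all large $t$. Since $G$ dominates the identity, $\nu\ge0$. If $\nu=0$, then $-\theta$ is a horizon.

Otherwise, let $\varepsilon=\max\nu$ and $Z=\{\nu=\varepsilon\}$. For $(w,i)\in Z$, some $j\in J_i$ attains the outer maximum for arbitrarily large $t$. For those $t$ and all $v\in H_j$,
\[
\theta(v,j)+t\nu(v,j)+d(v,w)-r_{ij}\ge\theta(w,i)+(t+1)\varepsilon .
\]
This forces $\nu(v,j)=\varepsilon$ and gives \eqref{eq:loss}.

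If both alternatives held, choosing $j$ by $\sigma$ and $v$ as a maximizer in \eqref{eq:star} would increase $h+\theta$ by at least $\varepsilon$ at every move. This is impossible on a finite set.

Finally, given a horizon $h$, retain one maximizing move for each position and each $j$. The weight of a retained move is at most the increase of $h$, so no cycle of retained moves has positive weight. Let $g(w,i)$ be the largest weight of a path of retained moves starting at $(w,i)$, including the empty path. Then $g$ is integer-valued, $0\le g\le(P-1)D$, and $PD-g$ is a horizon.
\end{proof}

\begin{remark}[Checking the condition]
The iterates $G^m(0)$ are integer and nondecreasing. If a horizon exists, they are bounded by the fixed point $g$ above. Thus a horizon exists exactly when the iteration is stationary after $P^2D$ steps.
\end{remark}

\subsection{The predictor and its exact compensation property}

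Any solution of \eqref{eq:net} from time $T$ onward satisfies
\begin{equation}\label{eq:voc}
x(\ell)=A^{\ell-T}x(T)+\sum_{j\in\B}\sum_{m=T}^{\ell-1}A^{\ell-1-m}B_jy_j(m).
\end{equation}
Take an integer horizon with $D\le h\le PD$, and put $T=(P+1)D$. During the transient, Agent $i$ may follow any rule under which $x_i(T)$ is determined by its view at time $0$. For example, it may run with zero estimates or freeze its state. To \emph{flood} a value means that every agent forwards it on all outgoing links when it first obtains it. The predictor has three parts.

\begin{enumerate}
\item At time $0$, each Agent $i$ computes $x_i(T)$ and floods it.
\item For each position $(w,i)$ and each $\ell\ge T$, Agent $w$ computes $z_i(\ell)$ from \eqref{eq:voc} at time $\ell-h(w,i)$. It evaluates $y_i(\ell)=f_i(z_i(\ell))$ and floods it. Simultaneous evaluations are made in increasing order of $\ell$.
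\item At time $k\ge T$, Agent $i$ takes $\hat x_{j,i}(k)$ to be the $j$th block of \eqref{eq:voc} with $\ell=k$. It uses these estimates in its row of \eqref{eq:net}.
\end{enumerate}

\begin{theorem}\label{thm:design}
Let Assumption~\ref{as} hold and let a horizon exist. The predictor is implementable and exact from $T=(P+1)D$, for all maps $f_i$, smooth or not, and all initial states. Each link carries at most $\sum_{i\in\B}q_i$ numbers per step, plus at most $n$ numbers in total for part~1. If the states are frozen during the transient, the protocol is smooth and nondegenerate on all of $\X$.
\end{theorem}

\begin{proof}
Consider the delay-free solution starting from $x(T)$. We show by induction on $\ell$ that part~2 computes its values $y_i(\ell)$.

The formula for $z_i(\ell)$ involves $x_j(T)$ only for ancestors $j$ of $i$. These values reach $w$ by time $D\le\ell-h(w,i)$. It involves $y_j(m)$ only for $j\in J_i$ and $m\le\ell-r_{ij}$. Let $v$ attain the maximum in \eqref{eq:star}. By induction, $y_j(m)$ reaches $w$ by time
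\[
m-h(v,j)+d(v,w)\le m+r_{ij}-h(w,i)\le\ell-h(w,i).
\]
This completes the induction.

Part~3 needs only $x_l(T)$ and $y_l(m)$, $m<k$, for ancestors $l$ of $i$. Agent $l$ evaluates $y_l(m)$ by time $m-D$, so all these values are available at time $k$. Induction on $k$ now shows that both the estimates and the actual states follow the delay-free solution.

Agent $w$ first obtains $y_j(m)$ at time $m+\min_{v\in H_j}[d(v,w)-h(v,j)]$, if at all. It therefore forwards at most one sample of each $y_j$ per step. With frozen states and zero estimates before $T$, we have $x(T)=x^0$, and every signal is a composition of linear maps and evaluations. This proves the last assertion.
\end{proof}

In particular, if the delay-free network achieves output synchronization from every initial state, so does the delayed network with this predictor.

\section{Information flow in an arbitrary protocol}\label{sec:info}

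A general protocol need not evaluate the models in any recognizable order. We now show that it is nevertheless subject to the precedence constraints behind \eqref{eq:star}, up to a bounded number of exceptions per agent and time.

Throughout this section, fix a piecewise smooth protocol, integers $T<K$, and a nonempty open set $U\subset\mathcal O_K$. Assume that, on $U$, equation \eqref{eq:net} holds for $T\le k<K$ and \eqref{eq:exact} holds for $T\le k\le K$. All signals are regarded as functions on $U$, and $\equiv$ denotes equality of such functions.

\subsection{Knowledge and evaluations}

An \emph{event} is a pair $e=(w,t)$ of an agent and a time $0\le t\le K$. Put
\[
\Past(w,t)=\{(v,t'):\ t'\ge0,\ t'+d(v,w)\le t\}.
\]
A set of events is \emph{closed} if it contains the past of each of its members. The set $\Omega_T$ of events with time at most $T$ is closed.

Let $s_e$ be the finite vector consisting of $x_w^0$ and the messages received by $w$ up to time $t$. Let $\X_w\subset\X$ be the subspace of perturbations that leave the models held by $w$ unchanged. A perturbation $\eta\in\X_w$ is \emph{invisible} to $e$ at $p$ if $\dd s_e(p)\eta=0$. The event $e$ \emph{knows} a smooth function $y$ if $\dd y(p)\eta=0$ for every $p\in U$ and every $\eta$ invisible at $p$. A scalar function is \emph{known in $\Omega$} if some event of $\Omega$ knows it.

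An \emph{evaluation} is a pair $\alpha=(i,z)$ with $z\equiv z_i(\ell)$ for some $\ell\in[T,K]$. We say that it \emph{occurs at} $\ell$; it may occur at several indices. Its output is $y_\alpha=f_i(z)$. Let $\delta_\alpha(p)\eta=\eta_i(z(p))$, where $\eta_i$ is the perturbation of $f_i$. The chain rule gives
\begin{equation}\label{eq:chain}
\dd y_\alpha=\delta_\alpha+f_i'(z)\,\dd z .
\end{equation}
Spans and linear independence of vector-valued forms always refer to their scalar components.

Let $\mathcal F$ be the finite family of all coordinates of $x(\ell)$, $z_i(\ell)$ and $y_i(\ell)$, $T\le\ell\le K$. Shrink $U$ so that the following hold.
\begin{enumerate}
\item[(a)] Any two functions $z_i(\ell)$, $z_i(\ell')$ are either identical or different at every point.
\item[(b)] Every subfamily of the scalar components of the forms $\dd y$ ($y\in\mathcal F$), $\dd s_e$ and $\delta_\alpha$ has constant rank, both on $\X$ and on each $\X_w$.
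\end{enumerate}
Finitely many shrinkings suffice, because the set where two continuous functions differ is open, as is the set where a rank is maximal. By (b), if $e$ does not know $y\in\mathcal F$, then at \emph{every} point some invisible perturbation $\eta$ has $\dd y\,\eta\neq0$.

Fix $p_0\in U$ and $e=(w,t)$. Choose coordinates $s^1,\dots,s^\mu$ of $s_e$ whose differentials at $p_0$, restricted to $\X_w$, form a basis for the span of all the restricted differentials of $s_e$. Choose a $\mu$-dimensional subspace $F_e\subset\X_w$ on which they are independent. Near $p_0$, there are smooth vector fields $Y_1,\dots,Y_\mu$ with values in $F_e$ such that $(Y_bs^a)_{a,b}$ is the identity matrix. For $\eta\in\X$, define the vector field
\[
\eta^e=\eta-\sum_a(\dd s^a\,\eta)\,Y_a .
\]
It annihilates every $s^a$. For every smooth $y$,
\begin{equation}\label{eq:split}
\dd y\,\eta=\eta^ey+\sum_a(Y_ay)\,\dd s^a\,\eta .
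\end{equation}

\begin{lemma}\label{lem:fields}
The following statements hold.

\noindent\textup{\textbf{R1:}} The event $e$ knows every smooth function determined by its view.

\noindent\textup{\textbf{R2:}} If $e$ knows $y$, then $\zeta^ey=0$ and $\zeta^e(\eta^ey)=0$ near $p_0$, for all $\zeta\in\X_w$ and $\eta\in\X$.
\end{lemma}

\begin{proof}
For $\zeta\in\X_w$, the field $\zeta^e$ takes values in $\X_w$ and annihilates the $s^a$. By constant rank it annihilates all of $s_e$, so it is invisible at every point near $p_0$. Its integral curve through $p_0$ exists in the finite-dimensional space $p_0+\R\zeta+F_e$, and the view is constant along it. If $\zeta$ is invisible at $p_0$, then $\zeta^e(p_0)=\zeta$. Since $p_0$ was arbitrary, R1 follows.

If $e$ knows $y$, invisibility gives $\zeta^ey=0$. The bracket $[\zeta^e,\eta^e]$ takes values in $F_e$, since each field is a constant plus an $F_e$-valued map. It annihilates every $s^a$, so it vanishes. Therefore $\zeta^e(\eta^ey)=\eta^e(\zeta^ey)=0$.
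\end{proof}

An evaluation $(i,z)$ is \emph{performed in} $\Omega$ if some $(w,t)\in\Omega$ with $w\in H_i$ knows the whole vector $z$. By \eqref{eq:chain}, that event then knows the output too. Define
\[
\K_\Omega(p)=\operatorname{span}\{\dd y(p):\ y\in\mathcal F\text{ is known in }\Omega\}.
\]
The next lemma is the key step. It shows that several holders, each with partial information about an argument, cannot jointly supply the value of a model there.

\begin{lemma}\label{lem:key}
Let $\Omega$ be closed. At every point of $U$, the forms $\delta_\alpha$ of the evaluations not performed in $\Omega$ are linearly independent modulo $\K_\Omega$.
\end{lemma}

\begin{proof}
Suppose that at $p_0$ there is a relation
\begin{equation}\label{eq:rel}
\sum_{\alpha,c}\gamma_{\alpha,c}\,\delta_{\alpha,c}=\sum_y\beta_y\,\dd y ,
\end{equation}
where $\alpha$ ranges over unperformed evaluations, $c$ over their components, and $y$ over members of $\mathcal F$ known in $\Omega$. Suppose that the coefficient $\gamma$ of some component $c$ of some $\alpha=(i,z)$ is nonzero. By constant rank and Cramer's rule, the relation extends to a neighborhood of $p_0$ with smooth coefficients.

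Call $e=(w,t)\in\Omega$ a holder event if $w\in H_i$. No holder event knows $z$. For each of them, choose $\zeta_e$ invisible at $p_0$ with $\dd z(p_0)\zeta_e\ne0$. Choose $u\in\R^{m_i}$ orthogonal to none of these finitely many vectors. Set $\varphi=u^{\mathrm T}z$ and $X_e=(\zeta_e)^e$. Then $X_e\varphi\neq0$ near $p_0$.

By (a), there is a compactly supported smooth $\chi$ that equals one near $z(p_0)$ and vanishes near $z'(p_0)$ for every other evaluation $(i,z')$. For $\lambda\ge1$, let $\eta_\lambda$ perturb only component $c$ of $f_i$, by the function
\[
\xi\longmapsto\chi(\xi)\exp(\ii\lambda u^{\mathrm T}\xi).
\]
We extend all expressions linear in $\eta$ to complex perturbations. On a neighborhood of $p_0$ independent of $\lambda$, the left side of \eqref{eq:rel} takes the value $\gamma e^{\ii\lambda\varphi}$ on $\eta_\lambda$.

Expand each term on the right by \eqref{eq:split}, at an event $e\in\Omega$ that knows $y$. By Lemma~\ref{lem:fields}, the term $\eta_\lambda^ey$ vanishes unless $e$ is a holder event. Each $s^a$ is either a coordinate of $x^0$, in which case $\dd s^a\eta_\lambda=0$, or a coordinate of a message. A message is known at its sending event, which lies in $\Omega$ and has an earlier time. Repeating the expansion thus terminates in a finite sum
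\begin{equation}\label{eq:sup}
\gamma e^{\ii\lambda\varphi}=\sum_b c_b\,g_{b,\lambda},\qquad g_{b,\lambda}=\eta_\lambda^{e_b}y_b .
\end{equation}
Here $e_b$ is a holder event that knows the function $y_b$, and $c_b$ is smooth. None of $e_b$, $y_b$, $c_b$ depends on $\lambda$.

Lemma~\ref{lem:fields} gives $X_{e_b}g_{b,\lambda}=0$. Moreover, the map $(p,\eta)\mapsto(\eta^{e_b}y_b)(p)$ is continuous and linear in $\eta$. For $p$ near $p_0$, it is therefore bounded by a single continuous seminorm of $\eta$. Such a seminorm involves finitely many derivatives, so $|g_{b,\lambda}|\le C\lambda^M$ near $p_0$ for some constants $C,M$.

Let $S$ be the finite-dimensional affine space through $p_0$ spanned by the $\zeta_e$ and $F_e$ of the holder events. Every $X_e$ is tangent to $S$. Choose a smooth function $\psi$ on $S$, supported close to $p_0$, with $\int_S\psi\gamma\ne0$. Since $X_{e_b}g_{b,\lambda}=0$,
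\[
g_{b,\lambda}e^{-\ii\lambda\varphi}=\frac{\ii}{\lambda\,X_{e_b}\varphi}\,X_{e_b}\big(g_{b,\lambda}e^{-\ii\lambda\varphi}\big).
\]
Integrating by parts $M+1$ times puts all derivatives on smooth factors independent of $\lambda$. Hence
\[
\int_S\psi\,c_b\,g_{b,\lambda}e^{-\ii\lambda\varphi}=O(\lambda^{-1}).
\]
Multiply \eqref{eq:sup} by $\psi e^{-\ii\lambda\varphi}$, integrate, and let $\lambda\to\infty$. We obtain $\int_S\psi\gamma=0$, a contradiction. If there is no holder event, the sum in \eqref{eq:sup} is empty and the contradiction is immediate.
\end{proof}

\subsection{Precedence of evaluations}

The protocol chooses $x(T)$, and may use this freedom to prescribe some later signals or to make evaluations repeat. We next bound what it can gain in this way.

Suppose that R2 of Lemma~\ref{lem:alt} holds, and let $\B_Z=\{i:(w,i)\in Z\text{ for some }w\}$. Then $J_i\cap\B_Z\ne\emptyset$ for each $i\in\B_Z$. An evaluation is a \emph{prerequisite} of $(e,\ell)$ if it has the form $(j,z_j(\ell-r_{ij}))$, where
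\[
i\in\B_Z,\qquad j\in J_i\cap\B_Z,\qquad T+r_{ij}\le\ell\le K,\qquad e\text{ knows }z_i(\ell).
\]
Call $(e,\ell)$ \emph{anomalous} if one of its prerequisites is not performed in $\Past(e)$.

\begin{lemma}\label{lem:step}
Suppose that the network is unstructured, or that the protocol is nondegenerate at $(p,T)$ for all $p\in U$. Let $R=n\big(N+(n+1)^{N^2}\big)$.

\noindent\textup{\textbf{R1:}} Every prerequisite of $(e,\ell)$ is performed in $\Past(e)\cup\Omega_T$.

\noindent\textup{\textbf{R2:}} For each event $e$, at most $R$ pairs $(e,\ell)$ are anomalous.
\end{lemma}

\begin{proof}
All forms are taken at one fixed point of $U$. By Lemma~\ref{lem:fields}, every coordinate of $x(T)$ is known in $\Omega_T$.

\medskip\noindent\textbf{Nondegenerate protocols.} We first show that no evaluation of $f_i$, $i\in\B_Z$, occurs twice. The forms $\delta_\alpha$ are independent by Lemma~\ref{lem:key} with $\Omega=\emptyset$. They vanish on perturbations of $x^0$, on which $\dd x(T)$ is invertible. Thus $\dd x(T)$ and the $\delta_\alpha$ are jointly independent. By \eqref{eq:voc} and \eqref{eq:chain}, they lie in the span of $\dd x(T)$ and the $\dd y_\alpha$. The latter family has the same size, so it is independent too.

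Suppose that $z_i(\ell')\equiv z_i(\ell)$ with $i\in\B_Z$ and $T\le\ell'<\ell$, and take $\ell$ minimal among all such repetitions. Choose $j\in J_i\cap\B_Z$ and put $r=r_{ij}$. If $\ell-r\ge T$, the evaluation of $f_j$ at $\ell-r$ occurs at no other index below $\ell$. By \eqref{eq:voc}, the differential of its output has coefficient $C_iA^{r-1}B_j\ne0$ in $\dd z_i(\ell)$ and coefficient zero in $\dd z_i(\ell')$. This is a contradiction. If $\ell-r<T$, comparing coefficients of $\dd x(T)$ gives $C_iA^{\ell-T}=C_iA^{\ell'-T}$. Multiplying by $A^{r-1-(\ell-T)}B_j$ yields
\[
C_iA^{r-1}B_j=C_iA^{r-1-(\ell-\ell')}B_j=0,
\]
again a contradiction.

For a closed set $\Omega$, consider the linear map
\[
\Lambda\big(a,(b_\alpha)\big)=a^{\mathrm T}\dd x(T)+\sum_{\alpha\text{ not performed in }\Omega}b_\alpha^{\mathrm T}\dd y_\alpha\pmod{\K_\Omega}.
\]
Outputs of performed evaluations are known. By \eqref{eq:voc} and \eqref{eq:chain}, the range of $\Lambda$ therefore contains the components of every unperformed $\delta_\alpha$. Lemma~\ref{lem:key} gives $\dim\ker\Lambda\le n$. If $\Omega\supset\Omega_T$, the term in $\dd x(T)$ vanishes, and the same count shows that every kernel vector has all $b_\alpha=0$.

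Let $e\in\Omega$, and suppose that a prerequisite $\alpha=(j,z_j(\ell-r_{ij}))$ of $(e,\ell)$ is not performed in $\Omega$. Choose a nonzero row of $C_iA^{r_{ij}-1}B_j$. The corresponding coordinate of $z_i(\ell)$ is known, so its expansion by \eqref{eq:voc} gives a kernel vector with $b_\alpha\ne0$. For $\Omega=\Past(e)\cup\Omega_T$ this is impossible, which proves R1.

For $\Omega=\Past(e)$, each anomalous $\ell$ gives such a kernel vector. Among the evaluations of models in $\B_Z$, it is nonzero at one with index at least $\ell-n$, and zero at all those with index at least $\ell$. The vectors obtained from distinct indices in one residue class modulo $n$ are thus triangular, hence independent. There are at most $n^2\le R$ anomalous indices, which proves R2.

\medskip\noindent\textbf{Unstructured networks.} Now evaluations may repeat. Call an evaluation \emph{exceptional} for a closed set $\Omega$ if all its output coordinates are known in $\Omega$, but it is not performed there. The output of a prerequisite $(j,z_j(\ell-1))$ of $(e,\ell)$ is $x_j(\ell)$, which $e$ knows. So if $e\in\Omega$, every prerequisite not performed in $\Omega$ is exceptional.

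We use the following count. Let $\mathcal E$ be a set of evaluations. Suppose that every coordinate of their arguments is an output coordinate of a member of $\mathcal E$, is known in $\Omega$, or belongs to a list of $s$ further functions. Then
\begin{equation}\label{eq:count}
\mathcal E\text{ contains at most }s\text{ evaluations that are exceptional for }\Omega.
\end{equation}
Indeed, by \eqref{eq:chain}, the $\delta_\alpha$ of its unperformed members lie, modulo $\K_\Omega$, in the span of the $s$ listed differentials and the $\dd y_\alpha$ of its unperformed, nonexceptional members. Lemma~\ref{lem:key} and a comparison of dimensions give \eqref{eq:count}.

Take $\mathcal E$ to be all evaluations, and list the coordinates of $x(T)$. At most $n$ evaluations are then exceptional for any $\Omega$. If $\Omega\supset\Omega_T$, no list is needed and none is exceptional. This proves R1. Also, the $\delta_\alpha$ of all evaluations are independent and lie in the span of $\dd x(T)$ and the $\dd y_\alpha$. Consequently,
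\begin{equation}\label{eq:coll}
\text{at most }n+1\text{ evaluations of one model have identical outputs.}
\end{equation}

For R2, it suffices to show that an exceptional evaluation $\alpha=(j,z)$ occurs at most $N+(n+1)^{N^2}$ times. Put $V_1=\Nb_j$ and $V_{m+1}=\bigcup_{l\in V_m}\Nb_l$. These sets increase, and $V:=V_{N+1}$ is the set of ancestors of $j$. Write $x_W=(x_l)_{l\in W}$.

If $\alpha$ occurs at $\ell\ge T+N$, then $x_{V_1}(\ell)\equiv z$. By \eqref{eq:coll}, each possibility for the function $x_{V_m}(\ell-m+1)$ leaves at most $(n+1)^N$ possibilities for $x_{V_{m+1}}(\ell-m)$. Thus there are at most $(n+1)^{N^2}$ possibilities for $x_V(\ell-N)$. If $\alpha$ occurred more often than claimed, two of its occurrences $T+N\le\ell<\ell'$ would satisfy
\[
x_V(\ell-N)\equiv x_V(\ell'-N).
\]
Let $\mathcal E$ consist of the evaluations of $f_l$, $l\in V$, that occur in $[\ell-N,K]$. By the last identity, every argument coordinate in $\mathcal E$, including those at the first index, is an output coordinate in $\mathcal E$. Hence \eqref{eq:count} applies with $s=0$. Since $\alpha\in\mathcal E$ is exceptional, this is a contradiction.
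\end{proof}

\section{Necessity of the horizon condition}\label{sec:converse}

\begin{theorem}\label{thm:converse}
Let Assumption~\ref{as} hold, and suppose that \eqref{eq:star} has no solution. Consider any piecewise smooth protocol and any $T$.
\begin{enumerate}
\item[(i)] If the network is unstructured, the data at which the protocol is exact from $T$ form a nowhere dense set. Hence, for generic data, \eqref{eq:net} or \eqref{eq:exact} fails at infinitely many times.
\item[(ii)] For every network \eqref{eq:net}, the data $p$ at which the protocol is exact from $T$ and nondegenerate at $(p,T)$ form a nowhere dense set.
\end{enumerate}
\end{theorem}

\begin{proof}
Take $Z,\sigma,\theta,\varepsilon$ from Lemma~\ref{lem:alt}. Put $\Theta=\max_Z\theta-\min_Z\theta$ and $\kappa=1+\varepsilon/n$. Since $\kappa>1$ and $R$ does not depend on $K$, we can choose $K$ with
\begin{equation}\label{eq:K}
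K-T-n>\frac{K+\Theta}{\kappa}+\big(1+N(T+1)R\big)(n+T+\Theta).
\end{equation}
Suppose that the set in question is dense in a nonempty open set. Intersect that open set with $\mathcal O_K$ and, in case (ii), with the open set of nondegeneracy. The resulting open set $U$ is nonempty. By continuity, the exactness identities up to time $K$ hold throughout $U$. Section~\ref{sec:info} therefore applies.

We construct positions $(w_m,i_m)\in Z$, indices $\ell_m$ and times $t_m\ge0$ such that $(w_m,t_m)$ knows $z_{i_m}(\ell_m)$. By \eqref{eq:loss}, the set $Z$ contains a position of the form $(i,i)$. Start there, with $\ell_0=t_0=K$. The required knowledge follows from \eqref{eq:exact} and Lemma~\ref{lem:fields}.

As long as $\ell_m\ge T+n$, put
\[
i_{m+1}=\sigma(w_m,i_m),\qquad \ell_{m+1}=\ell_m-r_{i_mi_{m+1}}.
\]
The evaluation of $f_{i_{m+1}}$ at $\ell_{m+1}$ is a prerequisite of $((w_m,t_m),\ell_m)$. If it is performed in $\Past(w_m,t_m)$, let $(w_{m+1},t_{m+1})$ be an event there that performs it, and call the step \emph{ordinary}. In that case,
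\[
t_{m+1}\le t_m-d(w_{m+1},w_m).
\]
Otherwise, call the step \emph{anomalous}. By R1 of Lemma~\ref{lem:step}, we can then choose a performing event with $t_{m+1}\le T$. In both cases the new position lies in $Z$. When the construction stops, the index has decreased by more than $K-T-n$.

Consider a run of ordinary steps from $m$ to $m'$. Summing \eqref{eq:loss} and using $r_{ij}\le n$ gives
\[
t_m\ge t_m-t_{m'}\ge(\ell_m-\ell_{m'})+\varepsilon(m'-m)-\Theta\ge\kappa(\ell_m-\ell_{m'})-\Theta .
\]
So the initial run decreases the index by at most $(K+\Theta)/\kappa$. After the first anomalous step, all times are at most $T$, and each further run decreases the index by at most $T+\Theta$.

There are $N(T+1)$ events in $\Omega_T$, and the indices $\ell_m$ are distinct. By R2 of Lemma~\ref{lem:step}, there are at most $1+N(T+1)R$ anomalous steps. Each decreases the index by at most $n$. The total decrease is thus at most the right side of \eqref{eq:K}, a contradiction. The last assertion of (i) follows by taking the union over $T$.
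\end{proof}

Since a Fr\'echet space is not meagre in itself, Theorems~\ref{thm:design} and~\ref{thm:converse} give the characterization.

\begin{corollary}\label{cor:iff}
Under Assumption~\ref{as}, the following are equivalent.
\begin{enumerate}
\item[(i)] The inequalities \eqref{eq:star} have a solution.
\item[(ii)] Some piecewise smooth protocol is exact and nondegenerate for all data, with a common time $T$.
\item[(iii)] Some piecewise smooth protocol is exact and nondegenerate for a nonmeagre set of data, with $T$ allowed to depend on the data.
\end{enumerate}
For unstructured networks, nondegeneracy may be omitted from (ii) and (iii).
\end{corollary}

\begin{remark}[On nondegeneracy]
This condition cannot be omitted for all structured networks. Consider two agents with private models, link delays $\tau\ge2$, states $(a_i,b_i)$, and
\[
a_i(k+1)=f_i\big(a_j(k)-b_j(k)\big),\qquad b_i(k+1)=a_i(k),\qquad j\ne i.
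\]
Here $r_{12}=r_{21}=1$, so no horizon exists. Yet two steps with zero estimates lead to the equilibrium $a_i=b_i=f_i(0)$, where prediction is trivial. This protocol is exact only because it erases the initial state.
\end{remark}

\section{Applications to specific information structures}\label{sec:app}

Call a network \emph{compensable} if it satisfies the equivalent conditions of Corollary~\ref{cor:iff}.

\subsection{Private models}

\begin{corollary}\label{cor:private}
Let Assumption~\ref{as} hold and let the models be private. The network is compensable if and only if every sequence $i_0,\dots,i_m=i_0$ in $\B$ with $i_{b-1}\in J_{i_b}$ satisfies
\[
\sum_{b=1}^m d(i_{b-1},i_b)\le\sum_{b=1}^m r_{i_bi_{b-1}}.
\]
An unstructured network is compensable if and only if $d(j,i)=1$ for every coupling edge $j\to i$ that lies on a directed cycle.
\end{corollary}

\begin{proof}
Condition \eqref{eq:star} becomes $h(j,j)-h(i,i)\ge d(j,i)-r_{ij}$. Summing around a cycle proves necessity. If no cycle has positive weight, longest paths give a solution, as in Lemma~\ref{lem:alt}. In the unstructured case, every coupling edge has weight $d(j,i)-1\ge0$.
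\end{proof}

On an acyclic unstructured network, a horizon is given by the longest downstream path with edge weights $d-1$. This is the form of the horizon in \cite{fdz}, and Theorem~\ref{thm:design} needs no linear approximation of the agents. On the two-agent cycle with delay two discussed in \cite{fdz}, private unstructured models defeat every piecewise smooth protocol.

\begin{example}[Public linear coupling]
Consider scalar agents $x_i(k+1)=f_i(x_i(k))+\sum_{j\ne i}a_{ij}x_j(k)$ with private $f_i$. Let the coupling and communication graphs be the same connected undirected graph, of diameter $\Delta\ge1$, with positive weights and delay $\tau$ on every link. Agents at distance $s$ have $d=\tau s$ and $r=s+1$. By Corollary~\ref{cor:private}, the network is compensable exactly when $(\tau-1)\Delta\le1$. Thus delay two can be compensated only on complete graphs, and delay three on none.
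\end{example}

\subsection{Shared models}

\begin{corollary}\label{cor:string}
Consider an unstructured string of $N\ge2$ agents, with $\Nb_i=\{j:|i-j|\le1\}$, whose only links join consecutive agents in both directions with delay $\tau$. Let $H_i=\{w:|w-i|\le\rho\}$ for an integer $\rho\ge0$. The string is compensable if and only if
\[
\tau(N-1-2\rho)\le N-1.
\]
\end{corollary}

\begin{proof}
If a horizon exists, the designer can keep the accumulated weight bounded above by choosing maximizers in \eqref{eq:star}. Let the adversary sweep back and forth between $1$ and $N$. A sweep has $N-1$ moves and displaces the holder by at least $N-1-2\rho$. Its weight is at least $\tau(N-1-2\rho)-(N-1)$, which must therefore be nonpositive.

Conversely, let the designer keep the current holder whenever it holds the requested model, at weight $-1$. Otherwise, shift the holder one place toward that model, at weight $\tau-1$. Group the shifts into maximal runs in one direction. After a right shift, the position $(w,i)$ has $w=i-\rho\le N-\rho$. After a left shift, it has $w=i+\rho\ge1+\rho$. Hence each run but the first has at most $N-1-2\rho$ shifts, and at least $2\rho$ moves without a shift separate it from the preceding run. The stated inequality is equivalent to $(\tau-1)(N-1-2\rho)\le2\rho$, so the accumulated weight is bounded above. This excludes R2 of Lemma~\ref{lem:alt}.
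\end{proof}

The least sufficient radius is $\lceil(N-1)(1-1/\tau)/2\rceil$. For $\tau=2$, no agent needs more than about half of the models. For any $\tau\ge2$, the radius must grow linearly with $N$, and $\rho=1$ fails once $N\ge6$.

\begin{example}[Cycles cannot be checked separately]
Take an unstructured network with coupling cycles $1\to2\to4\to1$ and $1\to3\to4\to1$. The links $1\to2$ and $1\to3$ have delay two. The links $2\to4$, $3\to4$, $4\to1$, $2\to1$ and $3\to1$ have delay one. Let $H_4=\{2,3,4\}$, with the other models private.

Either cycle alone can be served with total delay three, by letting Agent $2$ or Agent $3$ evaluate $f_4$. Nevertheless, the network is not compensable. By \eqref{eq:star}, some $w\in H_4$ has $h(w,4)\ge h(1,1)$. For $j\in\{2,3\}\setminus\{w\}$, it also gives $h(j,j)\ge h(w,4)$ and $h(1,1)\ge h(j,j)+1$, a contradiction.
\end{example}

\section{Concluding remarks}\label{sec:end}

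For discrete-time nonlinear networks, one finite system of inequalities decides whether a piecewise smooth protocol can cancel the communication delays exactly, with a nondegeneracy requirement in the structured case. When the system is solvable, a fixed schedule with a delay-independent load works for all models. When it is not, larger messages and longer transients do not help for generic models. The remedy is then to shorten links or to share more models, and \eqref{eq:star} identifies which changes suffice.

The converse uses the infinite dimension of the model class. It does not apply to linear or other finitely parametrized families, and it gives no lower bound on the size of the errors. The predictor uses the physical state only at start-up, so it would have to be restarted after a disturbance. Quantitative limits on approximate compensation, and versions of the design that reject disturbances, remain open.

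\begin{thebibliography}{99}\small
\bibitem{abelson} H. Abelson. Lower bounds on information transfer in distributed computations. \emph{J. ACM}, 27(2), 1980.
\bibitem{agg} M. Akian, S. Gaubert, and A. Guterman. Tropical polyhedra are equivalent to mean payoff games. \emph{Int. J. Algebra Comput.}, 22(1), 2012. arXiv:0912.2462.
\bibitem{almz} M. Andrews, T. Leighton, P. T. Metaxas, and L. Zhang. Automatic methods for hiding latency in parallel and distributed computation. \emph{SIAM J. Comput.}, 29(2), 1999.
\bibitem{artstein} Z. Artstein. Linear systems with delayed controls: a reduction. \emph{IEEE Trans. Automat. Control}, 27(4), 1982.
\bibitem{barkai} G. Barkai and I.-C. Mor\u{a}rescu. How network perturbations distort agreement trajectories in LTI multi-agent systems. arXiv:2607.18913, 2026.
\bibitem{bk} N. Bekiaris-Liberis and M. Krstic. Predictor-feedback stabilization of multi-input nonlinear systems. \emph{IEEE Trans. Automat. Control}, 62(2), 2017.
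\bibitem{fdz} Q. Fang, M. Diagne, and Y. Zhu. When classical predictors fail: an exact network outflow predictor for heterogeneous multi-agent systems with communication delays. arXiv:2512.24735, 2025.
\bibitem{hamilton} R. S. Hamilton. The inverse function theorem of Nash and Moser. \emph{Bull. Amer. Math. Soc.}, 7(1), 1982.
\bibitem{kohlberg} E. Kohlberg. Invariant half-lines of nonexpansive piecewise-linear transformations. \emph{Math. Oper. Res.}, 5(3), 1980.
\bibitem{krstic} M. Krstic. \emph{Delay Compensation for Nonlinear, Adaptive, and PDE Systems}. Birkh\"auser, 2009.
\bibitem{ls} C. E. Leiserson and J. B. Saxe. Retiming synchronous circuitry. \emph{Algorithmica}, 6, 1991.
\bibitem{lt} Z.-Q. Luo and J. N. Tsitsiklis. On the communication complexity of distributed algebraic computation. \emph{J. ACM}, 40(5), 1993.
\bibitem{myz} X. Mao, G. Yang, and J. Zhang. Gadgetless lifting beats round elimination: improved lower bounds for pointer chasing. arXiv:2411.10996, 2024.
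\bibitem{mss} R. H. M\"ohring, M. Skutella, and F. Stork. Scheduling with AND/OR precedence constraints. \emph{SIAM J. Comput.}, 33(2), 2004.
\bibitem{nw} N. Nisan and A. Wigderson. Rounds in communication complexity revisited. \emph{SIAM J. Comput.}, 22(1), 1993.
\bibitem{pm} K. K. Parhi and D. G. Messerschmitt. Pipeline interleaving and parallelism in recursive digital filters, Part I. \emph{IEEE Trans. Acoust. Speech Signal Process.}, 37(7), 1989.
\bibitem{reiter} R. Reiter. Scheduling parallel computations. \emph{J. ACM}, 15(4), 1968.
\bibitem{smith} O. J. M. Smith. Closer control of loops with dead time. \emph{Chem. Eng. Prog.}, 53(5), 1957.
\bibitem{tan} C. Tan and G.-P. Liu. Consensus of discrete-time linear networked multi-agent systems with communication delays. \emph{IEEE Trans. Automat. Control}, 58(11), 2013.
\bibitem{vw} E. Viola and A. Wigderson. One-way multiparty communication lower bound for pointer jumping with applications. \emph{Combinatorica}, 29(6), 2009.
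\bibitem{vk} A. G. Vitushkin and G. M. Khenkin. Linear superpositions of functions. \emph{Russian Math. Surveys}, 22(1), 1967.
\bibitem{zf} Y. Zhu and E. Fridman. Observer-based decentralized predictor control for large-scale interconnected systems with large delays. \emph{IEEE Trans. Automat. Control}, 66(6), 2021.
\end{thebibliography}

\end{document}
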